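# Practical Stability of the Hybrid-Inspired Heavy Ball Method under Persistent Asset Switches Has No General Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its objective switches slowly and its dynamics are slightly perturbed, the Hybrid-inspired Heavy Ball Method approaches a neighborhood of the Omega-limit set of an ideal hybrid system. The radius of this neighborhood is known to vanish with the parameter $\delta$ that bounds the switching rate and the perturbation. We show that no rate can be added to this statement. For any two distinct damping levels and any complete graph with at least three nodes, there are two smooth, separable, strongly convex objectives, with condition number arbitrarily close to one, for which the radius vanishes more slowly than a prescribed function. For every $a>0$, there are also two strongly convex quadratic objectives for which the radius is at least $(\log(1/\delta))^{-a}$ for small $\delta$, and at least $\delta^a$ under periodic switching with no perturbation. With constant damping, the corresponding radii are $O(\delta)$ and $O(e^{-c/\delta})$. All results concern two modes and ordinary dwell-time switching.

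## I. INTRODUCTION

In online resource allocation, replacing an asset changes the objective while the algorithm is running. The state then keeps traveling between optimizers, and one would like to know in advance where it can be found. Baradaran, Le, and Teel [1], extending [2], answer this question for a Laplacian version of the Hybrid-inspired Heavy Ball Method (HiHBM) of [3]. This method selects one of two damping levels according to the direction of the momentum. They identify a compact Omega-limit set and prove that it is semiglobally practically asymptotically stable in a parameter $\delta$, which bounds both the switching rate and the perturbations. Their result does not say how small $\delta$ must be for a given accuracy.

Quantitative results are available in neighboring settings. For input-to-state stable modes, [4] gives explicit ultimate bounds in terms of sublevel sets of Lyapunov functions. For exponentially stable modes, [5] gives a dwell time that confines solutions to a prescribed inflation of an ideal attractor. Switched affine systems are treated in [6], and [7] combines Omega-limit sets with input-to-state stability for a power grid model. One might therefore expect strong convexity to give a linear, or at least a Hölder, rate in the theorem of [1]. We know of no earlier lower bound for this rate.

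In this paper, we show that a linear rate does hold when the two damping levels coincide, but that no general rate holds once they differ. Three agents and two smooth, almost perfectly conditioned objectives suffice. For quadratic objectives, the class simulated in [1], we rule out every Hölder rate and every fixed negative power of $\log(1/\delta)$. Without perturbations, the error that is exponentially small in the dwell time for constant damping can decay more slowly than any prescribed power of the dwell time.

Both constructions use the fact that the damping affects the switching function only at second order, so that the switching surface acts like an elastic wall. The first adapts the energy pumping behind non-uniqueness examples for bouncing particles with smooth forces [8], [9]. Here the pumping must come from a fixed convex objective, and the ideal solution must remain unique. The second uses the square-root effect of grazing, known from impact oscillators [10]. We construct a self-similar solution that grazes in every period, and we show that the square roots compound.

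## II. NOTATIONS

We write $\mathbb B$ for the closed Euclidean unit ball, $|z|_Z$ for the distance from $z$ to a set $Z$, $\mathbf 1$ for the vector of ones, and $u_+=\max\{u,0\}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Symbols introduced in Sections VI and VII are local to those sections.

## III. HYBRID SYSTEMS

Solutions of hybrid systems are understood as in [11] and are indexed by hybrid time $(t,j)$. Our flow maps are outer semicontinuous and locally bounded, with nonempty convex values. We use two standard consequences [11, Chs. 5–7]. First, a bounded sequence of solutions on a compact time interval has a subsequence converging uniformly to a solution. Second, a globally asymptotically stable equilibrium attracts compact sets uniformly.

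## IV. PRELIMINARIES

We recall the algorithm and the stability result of [1], define the radius to be studied, and estimate it for constant damping.

### A. The optimization algorithm

In mode $\sigma\in\{1,2\}$, the problem is to minimize $\phi_\sigma(q)=\sum_{i=1}^n\phi_{i,\sigma}(q_i)$ subject to $\mathbf 1^Tq=d$. After a translation we take $d=0$.

**Assumption 1.** Each $\phi_{i,\sigma}$ is $C^\infty$, and $\mu\le\phi_{i,\sigma}''\le L$ for some $0<\mu\le L$.

Let $\mathcal L$ be the Laplacian of a connected undirected graph, let $g_\sigma=\mathcal L\nabla\phi_\sigma$, and let $0<\underline K\le\overline K$. The state $z=(q,p)$ is constrained by $\mathbf 1^Tq=\mathbf 1^Tp=0$. HiHBM is the inclusion $\dot z\in F_\sigma(z)$ given by

$$
\dot q=p,\qquad \dot p=-\kappa p-g_\sigma(q),\qquad
\kappa\in\begin{cases}\{\overline K\},&h>0,\\ [\underline K,\overline K],&h=0,\\ \{\underline K\},&h<0,\end{cases}
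\tag{1}
$$

where $h=\langle g_\sigma(q),p\rangle$. We set $\Delta=\overline K-\underline K$. Each mode has a globally asymptotically stable equilibrium $z_\sigma^*=(q_\sigma^*,0)$, where $q_\sigma^*$ is the optimizer [1, Thm. 1].

### B. Dwell-time switching and its automaton

We use the system $\hat{\mathcal H}_\delta$ of [1] with chatter bound $N_0=1$. For $\tau\in[0,1]$ it flows according to

$$
\dot z\in\overline{\rm co}\,F_\sigma(z+\delta\mathbb B)+\delta\mathbb B,\qquad \dot\sigma=0,\qquad\dot\tau\in[0,\delta].
\tag{2}
$$

When $\tau=1$ it may jump to $(z,3-\sigma,0)$. Consecutive switches are thus at least $1/\delta$ apart.

Let $R_0(\cdot)$ denote the reachable set of the ideal system $\hat{\mathcal H}_0$. The Omega-limit set identified in [1] is

$$
S=\bigcup_\sigma\ \bigcap_{\rho>0}\overline{R_0\big((z_\sigma^*+\rho\mathbb B)\times\{\sigma\}\times[0,1]\big)}.
$$

By [1, Thms. 2 and 3], there is $\bar\beta\in\mathcal{KL}$ with the following property. For all $\varepsilon,R>0$ there is $\delta>0$ such that every solution $X=(z,\sigma,\tau)$ of $\hat{\mathcal H}_\delta$ with $|X(0,0)|_S\le R$ satisfies

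$$
|X(t,j)|_S\le\bar\beta(|X(0,0)|_S,t+j)+\varepsilon.
\tag{3}
$$

Let $Z$ be the projection of $S$ onto the $z$ coordinates. Define

$$
r(\delta)=\sup\ \limsup_{t+j\to\infty}|z(t,j)|_Z,
$$

where the supremum is over complete solutions of $\hat{\mathcal H}_\delta$ starting in $S$. Define $r_0(\delta)$ in the same way, using only solutions whose flows satisfy the unperturbed inclusion (1). By (3), $r(\delta)\to0$ as $\delta\to0$. Conversely, (3) can hold only with $\varepsilon\ge r(\delta)$.

### C. Ideal system analysis

Let $\mathcal R_\sigma$ be the set of points reached by solutions of (1) in mode $\sigma$ from $z_{3-\sigma}^*$.

**Lemma 1.** *Under Assumption 1, $Z=\{z_1^*,z_2^*\}\cup\mathcal R_1\cup\mathcal R_2$.*

*Proof.* The inclusion $\supset$ follows from the definition. An ideal solution jumps at most once. By stability, a point of $Z$ other than an equilibrium is therefore a limit of points $z^k(t_k)$, where $z^k$ solves (1) in a fixed mode $\sigma$ and $z^k(0)\to z_{3-\sigma}^*$. Uniform attractivity forces $t_k$ to be bounded. Passing to a convergent subsequence of solutions places the limit in $\mathcal R_\sigma$. ∎

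The next lemma turns a transient deviation into a persistent one.

**Lemma 2.** *Under Assumption 1, let $z^\circ$ solve (1) in mode 1 from $z_2^*$. Let $s>0$, and let $z$ solve (1) in mode 1 on $[s,\infty)$ with $|z(s)-z^\circ(s)|\le\delta\min\{1,s\}$. Then $r(\delta)\ge|z(t)|_Z$ for all $t\ge s$.*

*Proof.* The curve $t'\mapsto z^\circ(t')+(t'/s)(z(s)-z^\circ(s))$ satisfies (2) on $[0,s]$. Follow it, and then follow $z$ past time $t$ until the state is within $\delta$ of $z_1^*$.

On $z_\sigma^*+\delta\mathbb B$, the right-hand side for $\dot z$ in (2) contains $\delta\mathbb B$. We can therefore steer to $z_1^*$ and wait there for time $1/\delta$. Switch, return to $z_2^*$ in the same way, wait, and switch again. This gives a periodic solution starting at $(z_2^*,1,0)\in S$ and passing through $z(t)$. ∎

### D. Constant damping

The following estimate is a standard contraction argument, included for comparison.

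**Proposition 1.** *If Assumption 1 holds and $\underline K=\overline K$, then $r(\delta)\le C\delta$ and $r_0(\delta)\le Ce^{-c/\delta}$ for small $\delta$.*

*Proof.* Each $F_\sigma$ is now smooth and globally Lipschitz. The flows therefore satisfy $|\dot z-F_\sigma(z)|\le\nu$, with $\nu=C\delta$ for $r$ and $\nu=0$ for $r_0$. By (3), they remain in a fixed compact set.

Since $\mathcal L\nabla^2\phi_\sigma$ has positive eigenvalues on $\mathbf 1^\perp$, the constrained linearization at $z_\sigma^*$ is Hurwitz. Hence the flow contracts a quadratic norm near $z_\sigma^*$. Unperturbed solutions from the compact set enter that neighborhood in a uniform time, and until then Gronwall's inequality applies. Thus, if $z'$ is an unperturbed solution of the same mode from this set,

$$
|z(t)-z'(t)|\le Ce^{-ct}|z(0)-z'(0)|+C\nu .
$$

Taking $z'\equiv z_\sigma^*$ handles solutions with finitely many switches. It also shows that every switch after the first occurs within $Ce^{-c/\delta}+C\nu$ of the old equilibrium. After such a switch, take $z'$ to start at that equilibrium and apply Lemma 1. ∎

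## V. ONLINE OPTIMIZATION WITH TWO DAMPING LEVELS

From now on $n\ge3$, the graph is complete, so that $\mathcal L=nI-\mathbf 1\mathbf 1^T$, and $0<\underline K<\overline K$ are arbitrary.

**Theorem 1.** *For every $\omega\in\mathcal K$ and $\eta\in(0,1)$, there are two objectives satisfying Assumption 1 with*

$$
\mu=(1-\eta)\frac{\underline K^2}{4n},\qquad L=(1+\eta)\frac{\underline K^2}{4n},
$$

*such that $r(\delta)\ge\omega(\delta)$ for all sufficiently small $\delta>0$.*

These objectives have curvature close to the value for which $\underline K$ is the critical damping. So the conclusion $r(\delta)\to0$ of [1] admits no rate even for well-conditioned problems with well-tuned $\underline K$, and even with constants depending on the problem.

**Theorem 2.** *For every $a>0$, there are two quadratic objectives satisfying Assumption 1 such that, for all sufficiently small $\delta>0$,*

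$$
r(\delta)\ge\big(\log(1/\delta)\big)^{-a},\qquad r_0(\delta)\ge\delta^a .
$$

*The second bound is obtained by switching every $1/\delta$ time units.*

In our construction for Theorem 2, the condition number grows as $a$ decreases. The proofs are given in Sections VI and VII. Both use the following reduction to a plane.

Let $\mathbf e_1$ and $\mathbf e_2$ be the unit vectors along $(n-1,-1,\dots,-1)$ and $(0,1,-1,0,\dots,0)$, and let $c_n=\sqrt{(n-1)/n}$. Given $\lambda>0$ and a smooth function $G$, set

$$
\phi_{1,1}'(c_n\xi)=\frac{\lambda c_n\xi}{n}+\frac{G(\xi)-\lambda\xi}{nc_n},\qquad
\phi_{i,1}(q_i)=\frac{\lambda q_i^2}{2n}\quad(i\ge2).
$$

On $\mathbf 1^\perp$ we have $q_1=c_nx_1$, where $x_1=\langle q,\mathbf e_1\rangle$. Consequently

$$
g_1(q)=\lambda q+(G(x_1)-\lambda x_1)\mathbf e_1,\qquad
\phi_{1,1}''=\frac\lambda n+\frac{G'-\lambda}{n-1}.
\tag{4}
$$

For mode 2, take $\phi_2(q)=\lambda_0|q-q^0|^2/(2n)$, where $\lambda_0>0$ and $q^0=x_1^0\mathbf e_1+x_2^0\mathbf e_2$.

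In both modes, the component orthogonal to $\mathbf e_1,\mathbf e_2$ solves a homogeneous linear equation, so it remains zero if it starts at rest at zero. In the orthonormal basis $\mathbf e_1,\mathbf e_2$ we write $z=(x,v)$ and obtain

$$
\dot x=v,\quad\dot v=-\kappa v-g(x),\qquad
g(x)=\begin{cases}(G(x_1),\lambda x_2),&\sigma=1,\\ \lambda_0(x-x^0),&\sigma=2.\end{cases}
\tag{5}
$$

Let $m=\langle g'(x)v,v\rangle-|g(x)|^2$. Along solutions,

$$
\dot h=m-\kappa h,\qquad \dot m=\tilde m(z)-2\kappa\langle g'(x)v,v\rangle,
\tag{6}
$$

where $\tilde m$ is smooth. In particular, where $h=0$ and $m\ne0$, every solution crosses the switching surface transversally, and its continuation is locally unique.

## VI. THE PROOF OF THEOREM 1

We first study a solution that slides along $h=0$ with a pulsed damping. We then construct an objective that produces such a solution from rest.

### A. Sliding with a pulsed damping

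Fix a smooth function $b$ that is positive on $(0,1/3)$, zero elsewhere, symmetric about $1/6$, and nondecreasing on $[0,1/6]$, with $\int b=3$. A *cell of index $j$* is an interval $[s,s+j^{-2}]$ on which

$$
\psi(t)=2^{-j}j^2\,b\big(j^2(t-s)\big).
$$

Let $j_0$ be a positive integer, let $j_k=2^kj_0$, and let $J_k\ge j_k$ be integers. *Block $k$* consists of consecutive cells of indices $J_k,J_k-1,\dots,j_k$. Place blocks $1,2,\dots$ consecutively, starting at a time $t_0>0$. They accumulate at a time $t_\infty\le t_0+2/j_0$. Set $\psi=0$ outside the blocks.

On a cell of index $j$, the $i$th derivative of $\psi$ is $O(2^{-j}j^{2i+2})$. Hence $\psi$ is $C^\infty$. Moreover, $\sup\psi\to0$ as $j_0\to\infty$, uniformly in the choice of the $J_k$.

**Assumption 2.** We have $\psi\le\Delta/2$ and $G'>0$. For some $t_1>t_\infty$, mode 1 of (5) has a solution $z^\circ$ on $[t_0,t_1]$ with $h\equiv0$, $v\ne0$, and $\kappa=\underline K+\psi(t)$.

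Along this arc $m=0$, so $g\ne0$. Near it, put $\hat v=v/|v|$, $y=(x,\hat v)$, and

$$
u=\langle g,\hat v\rangle,\quad A_1=\langle g'\hat v,\hat v\rangle,\quad A_2=|g|^2-u^2,\quad
w=\log|v|+\tfrac12\log\frac{A_1}{A_2}.
$$

The functions $A_1,A_2$ are positive near the arc, $(y,w)$ are smooth coordinates, and $u$ has the sign of $h$. From (5),

$$
\dot{\hat v}=-\frac{g-u\hat v}{|v|},\qquad \frac{d}{dt}\log|v|=-\kappa-\frac{u}{|v|},\qquad \dot u=|v|A_1-\frac{A_2}{|v|}.
$$

Thus $\dot y$ and $\dot w+\kappa$ are smooth functions of $(y,w)$ alone. On the arc, $u=w=0$. With $B(y)=2\sqrt{A_1A_2}$ and $D=|y-y^\circ(t)|$, every solution close to $z^\circ(t)$ therefore satisfies, almost everywhere,

$$
\begin{aligned}
\dot u&=B(y)\sinh w,\\
\dot w&=\psi(t)-(\kappa-\underline K)+O(|w|+D),\\
\dot D&=O(|w|+D).
\end{aligned}
\tag{7}
$$

These equations describe a particle with position $u$ and velocity $w$, which the force $\psi$ pushes toward a wall at $u=0$.

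**Lemma 3.** *Under Assumption 2, $z^\circ$ is the only solution on $[t_0,t_1]$ starting at $z^\circ(t_0)$.*

*Proof.* Suppose a solution agrees with $z^\circ$ at $s\in[t_0,t_1)$. It suffices to prove agreement on a right neighborhood of $s$. Set

$$
E=B(y)(\cosh w-1)+\Delta u_+-\psi u,\qquad \bar E(t)=\max_{[s,t]}E .
$$

Since $\psi\le\Delta/2$, we have $E\ge cw^2+\psi|u|$. By (7) and Gronwall's inequality, $|w|+D\le C\bar E^{1/2}$. It is therefore enough to show that $E=0$.

Almost everywhere on $\{u=0\}$ we have $\dot u=0$. Hence $\frac d{dt}(\Delta u_+)=(\kappa-\underline K)\dot u$ almost everywhere, and (7) gives

$$
\dot E\le-\dot\psi u+C\bar E .
\tag{8}
$$

If $\psi(s)>0$, or if $\psi$ vanishes on a right neighborhood of $s$, then $|\dot\psi u|\le CE$ locally. So $\bar E(t)\le C(t-s)\bar E(t)$, and $E=0$ near $s$.

Otherwise $s$ is the start of a cell, and $\psi$ is positive and nondecreasing just after $s$. Integrating (8) gives $\bar E(t)\le2\psi(t)\max_{[s,t]}|u|$ for $t$ near $s$. Hence $E/\psi\to0$ as $t\downarrow s$. Since $E+\psi u\ge0$ and $\psi$ is nondecreasing,

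$$
\frac d{dt}\frac E\psi\le-\frac{\dot\psi\,(E+\psi u)}{\psi^2}+C\frac{\bar E}{\psi}\le C\sup_{(s,t]}\frac E\psi .
$$

Integrating shows again that $E=0$ near $s$. ∎

Although the arc is unique, each cell doubles a suitable deviation from it. Call a state *$j$-prepared* at time $s\in[t_0,t_\infty]$ if $D\le2^{-j}$ and the quantities

$$
U=\frac{2^jj^2u}{B(y^\circ(s))},\qquad W=2^jw
$$

satisfy $|U+\frac12|\le\frac1{10}$ and $|W+1|\le\frac1{20}$.

**Lemma 4.** *Under Assumption 2, the following hold for all sufficiently large $j$, uniformly in $s$. There is a $j$-prepared state within $C2^{-j}$ of $z^\circ(s)$. A solution that is $j$-prepared at the start of a cell of index $j$ is $(j-1)$-prepared at its end.*

*Proof.* For the first claim, keep $x=x^\circ(s)$. The derivative of $u$ with respect to the angle of $\hat v$ is $\pm|g|\ne0$ on the arc. A rotation by $O(2^{-j}j^{-2})$ therefore gives $U=-1/2$. Then choose $|v|$ so that $W=-1$.

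For the second claim, use the time $\xi=j^2(t-s)\in[0,1]$, and let $U_0,W_0$ be the initial values. As long as $|W|\le4$, (7) gives $D\le2^{-j}(1+O(j^{-2}))$ and

$$
U'=(1+o(1))W,\qquad W'=b(\xi)-2^jj^{-2}(\kappa-\underline K)+o(1),
$$

uniformly as $j\to\infty$. The description below confirms that $|W|<4$ throughout.

Until $U$ first vanishes, $\kappa=\underline K$ and

$$
U(\xi)=U_0+W_0\xi+\int_0^\xi(\xi-\xi')b(\xi')\,d\xi'+o(1).
$$

The main term is convex and is below $-1/5$ at both $0$ and $1/3$. For $\xi\ge1/3$ it equals $U_0-\frac12+(W_0+3)\xi$. Hence $U$ first vanishes at $\xi_*+o(1)$, with $W=W_0+3+o(1)$, where

$$
\xi_*=\frac{1/2-U_0}{W_0+3}\in(0.4,0.6).
$$

During the ensuing excursion into $U>0$, we have $W'=-(1+o(1))M_j$, where $M_j=\Delta2^jj^{-2}\to\infty$. Thus $dU/dW=-(1+o(1))W/M_j$. Integration shows that $U$ returns to zero after time $O(1/M_j)$, with $W=-(W_0+3)+o(1)$. For the rest of the cell, $U<0$ and $W'=o(1)$. Therefore

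$$
U(1)=-(U_0+W_0+\tfrac52)+o(1),\qquad W(1)=-(W_0+3)+o(1).
$$

Passing to the normalization of index $j-1$ multiplies both by $\frac12+o(1)$. The new values satisfy

$$
U+\tfrac12=-\tfrac12\big[(U_0+\tfrac12)+(W_0+1)\big]+o(1),\qquad W+1=-\tfrac12(W_0+1)+o(1).
$$

Their absolute values are at most $\frac3{40}+o(1)$ and $\frac1{40}+o(1)$. Finally, $D\le2^{1-j}$ for large $j$. ∎

### B. Constructing an objective that satisfies Assumption 2

Set $\lambda_0=\underline K^2/4$ and $\lambda=(1+\eta/2)\lambda_0$.

**Lemma 5.** *There are $x^0=(1,x_2^0)$, $t_0$, $t_1$, and $j_0$ with the following property. For every choice of the $J_k$, there is a smooth $G$ with $|G'-\lambda_0|\le\eta\lambda_0/2$ and $G(1)>0$ for which mode 1 has a solution $z^\circ$ from $(x^0,0)$ that satisfies $h<0$ on $(0,t_0)$ and satisfies Assumption 2.*

*Proof.* Let $\bar z$ solve the linear equations (5) with $G(x_1)=\lambda_0x_1$ and $\kappa=\underline K$, from rest at $(1,x_2^0)$. Its first coordinate is critically damped, with $\bar v_1=-\lambda_0te^{-\underline Kt/2}$. Its second coordinate is underdamped. Its switching function is

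$$
\bar h(t)=e^{-\underline Kt}\Big[-\lambda_0^2\,t(1+\underline Kt/2)+(x_2^0)^2\,\Pi(t)\Big].
$$

Here $\Pi$ is periodic, independent of $x_2^0$, negative for small $t>0$, and positive somewhere. So $\Pi(t)/(t(1+\underline Kt/2))$ attains a positive maximum on $(0,\infty)$. We can therefore choose $x_2^0$ so that $\bar h\le0$ and $\bar h$ has a first positive zero $t_0$. Necessarily $\dot{\bar h}(t_0)=0$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$, positive on $(-1,0)$, and zero on $[0,\infty)$. For small $\rho>0$, put

$$
t_1=t_0+\rho,\qquad \hat h(t)=\chi\big((t-t_0)/\rho\big)\,\bar h(t).
$$

Since $\bar h$ vanishes to second order at $t_0$, we have $\hat h-\bar h=O(\rho)$ in $C^1[0,t_1]$. Choose $j_0$ so large that $2/j_0<\rho$ and $\psi\le\min\{\rho,\Delta/2\}$ for every choice of the $J_k$.

Let $z^\circ=\bar z$ on $[0,t_0-\rho]$, and continue it by $\dot x=v$ and

$$
\dot v_1=-(\underline K+\psi)v_1-\gamma,\qquad
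\dot v_2=-(\underline K+\psi)v_2-\lambda x_2,\qquad
\gamma=\frac{\hat h-\lambda x_2v_2}{v_1}.
$$

For $t>0$, $\bar z$ solves the same equations with $(\bar h,0)$ in place of $(\hat h,\psi)$, and then $\gamma=\lambda_0\bar x_1$. Since $\bar v_1(t_0)<0$, for small $\rho$ the curve $z^\circ$ is defined and smooth on $[0,t_1]$, and $v_1^\circ<0$ for $t>0$. Moreover, $z^\circ-\bar z$, and hence $\gamma-\lambda_0\bar x_1$, are $O(\rho)$ in $C^1$, uniformly in the $J_k$.

Since $x_1^\circ$ is strictly decreasing, we can define $G(x_1^\circ(t))=\gamma(t)$. This function is smooth, equals $\lambda_0x_1$ near $x_1=1$, and satisfies $G'=\dot\gamma/v_1^\circ=\lambda_0+O(\rho)$. Fix $\rho$ small, and extend $G$ smoothly to $\mathbb R$ with the required bound on $G'$. Along $z^\circ$ we have $h=\hat h$, so the damping $\underline K+\psi$ is admissible in (1). ∎

**Proof of Theorem 1.** Take $j_0$ from Lemma 5. Choose a strictly increasing sequence $J_k\ge j_k$ such that

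$$
\omega(\delta_k)\le4^{-j_{k+1}},\qquad\text{where }\delta_k=2^{-J_k/2}.
$$

Take the resulting $G$. By (4), the objectives satisfy Assumption 1 with the stated $\mu$ and $L$.

We first identify $Z$ near $z^\circ(t_\infty)$. At $z_2^*=(x^0,0)$, mode 1 has $m<0$. Every solution from this point therefore enters $h<0$ and follows $z^\circ$ up to $t_0$. By Lemma 3, it follows $z^\circ$ up to $t_1$. The energy

$$
V=\int_0^{x_1}G+\tfrac12\lambda x_2^2+\tfrac12|v|^2
$$

satisfies $\dot V=-\kappa|v|^2$, and it decreases strictly along $z^\circ$. Points of $\mathcal R_1\cup\{z_1^*\}$ outside $z^\circ([t_0,t_1])$ have $V\ge V(z^\circ(t_0))$ or $V\le V(z^\circ(t_1))$. They thus stay away from $z^\circ(t_\infty)$.

From $z_1^*$, mode 2 moves monotonically along a segment toward $x^0$, with critical damping and $h<0$. The zero of $G$ is less than $1$, so $v_1\ge0$ on $\mathcal R_2$, whereas $v_1^\circ(t_\infty)<0$. By Lemma 1, $w$ therefore vanishes on $Z$ near $z^\circ(t_\infty)$. Since $w$ is locally Lipschitz,

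$$
|z|_Z\ge c|w(z)|\quad\text{for }z\text{ near }z^\circ(t_\infty).
\tag{9}
$$

Let $k$ be large. At the start of block $k$, take the $J_k$-prepared state of Lemma 4. By induction, a solution from it is $(j_k-1)$-prepared at the end of the block. There $|w|\ge2^{-j_k}$, and the state is close enough to $z^\circ(t_\infty)$ for (9) to apply. Lemma 2 gives

$$
r(\delta)\ge c2^{-j_k}\quad\text{whenever }\delta\ge C2^{-J_k},
$$

with $c,C$ independent of $k$. For large $k$ and $\delta\in[\delta_{k+1},\delta_k]$, we apply this to block $k+1$ and obtain

$$
r(\delta)\ge c2^{-j_{k+1}}\ge4^{-j_{k+1}}\ge\omega(\delta).\qquad∎
$$

## VII. THE PROOF OF THEOREM 2

In mode 1 we now take $g(x)=(\lambda_1x_1,\lambda_2x_2)$ with $\overline K^2/4<\lambda_1<\lambda_2$. This is (5) with $\lambda=\lambda_1$ and $G(\xi)=\lambda_2\xi$, after exchanging the coordinates. By (4), the objective is a separable, strongly convex quadratic. Every nonzero real multiple of a solution of mode 1 is again a solution.

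For a constant damping $\kappa\in\{\underline K,\overline K\}$, define

$$
Q_i=v_i^2+\kappa x_iv_i+\lambda_ix_i^2,\qquad y_i=x_iv_i/Q_i .
$$

Each $Q_i$ is positive definite, and along the linear flow with that damping,

$$
\dot Q_i=-\kappa Q_i,\qquad 2v_i^2/Q_i=1+\dot y_i-\kappa y_i .
\tag{10}
$$

### A. A self-similar grazing solution

**Lemma 6.** *There are $\lambda_1,\lambda_2$, a point $x^0$ with positive entries, and times $0<T_1<T$, with $T$ arbitrarily small, such that the following hold. Let $z^\circ$ start at $(x^0,0)$ and use damping $\underline K$ on $[0,T_1]$ and $\overline K$ on $[T_1,T]$.*

1. *We have $x^\circ(T_1)=0$ and $z^\circ(T)=-\theta z^\circ(0)$, where $\theta=e^{-(\underline KT_1+\overline K(T-T_1))/2}$.*
2. *On $(0,T_1)$, $y_1<0$ and $h<0$.*
3. *On $(T_1,T)$, $y_1>0$ and $h\ge0$. The zeros of $h$ there are $s_1<\dots<s_N$ with $N\ge1$, and $\ddot h(s_l)>0$ for each $l$.*
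4. *The function $\ell=\dot y_1/y_1$ is strictly decreasing on $(T_1,T)$, and $\ell(s_1)>\overline K$.*

*Proof.* We call the two intervals *phases*, and set $\gamma=\underline K$ in the first and $\gamma=-\overline K$ in the second. For $\lambda>\overline K^2/4$, let $\Omega=\sqrt{4\lambda-\gamma^2}$ and

$$
\Theta_l(\lambda,\gamma)=\frac{(2l+1)\pi+2\arcsin\big(\gamma/(2\sqrt\lambda)\big)}{\Omega},\qquad
Y(s)=\frac{\sin\Omega s}{\Omega}+\gamma\,\frac{1-\cos\Omega s}{\Omega^2}.
$$

An oscillator started at rest with damping $\underline K$ has $y=-Y$, and its position vanishes at the times $\Theta_l(\lambda,\underline K)$, $l\ge0$. An oscillator started at position zero with damping $\overline K$ has $y=Y$, and its velocity vanishes at the times $\Theta_l(\lambda,-\overline K)$. In both cases $Y>0$ on $(0,\Theta_0)$, and

$$
Y(\Theta_l-s)=Y(s),\qquad \ddot Y=\gamma-\Omega^2Y,\qquad \dot Y^2=1+2\gamma Y-\Omega^2Y^2 .
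\tag{11}
$$

*Step 1: synchronizing the coordinates.* For a large integer $k$, we solve

$$
T_1=\Theta_0(\lambda_1,\underline K)=\Theta_{k+2}(\lambda_2,\underline K),\qquad
T-T_1=\Theta_0(\lambda_1,-\overline K)=\Theta_k(\lambda_2,-\overline K).
\tag{12}
$$

Let $u_0=\pi/(\underline K+\overline K)$, and put $2\sqrt{\lambda_1}=k/u$ with $u\in[u_0/2,2u_0]$. The function $\Theta_{k+2}(\cdot,\underline K)$ decreases strictly to zero. So the first equation determines $\lambda_2>\lambda_1$ continuously in $u$, with $\sqrt{\lambda_2}\asymp k^2$. Uniformly in $u$,

$$
\frac{\Theta_0(\lambda_1,\underline K)}{\Theta_0(\lambda_1,-\overline K)}=1+\frac{2u}{u_0k}+O(k^{-2}),\qquad
\frac{\Theta_{k+2}(\lambda_2,\underline K)}{\Theta_k(\lambda_2,-\overline K)}=1+\frac2k+O(k^{-2}).
$$

The intermediate value theorem gives a solution of (12), with $T=O(1/k)$.

Both positions vanish at $T_1$, so each $Q_i$ is continuous there. Both velocities vanish at $T$, and (10) gives $|x_i^\circ(T)|=\theta x_i^0$. The two positions have $1$ and $2k+3$ simple zeros in $(0,T)$, respectively, so both end with reversed sign. This proves item 1 and the statements about the sign of $y_1$.

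*Step 2: choosing the amplitudes.* By (10), the ratio

$$
c_*=\frac{\lambda_2Q_2}{\lambda_1Q_1}=\Big(\frac{\lambda_2x_2^0}{\lambda_1x_1^0}\Big)^2
$$

is constant in time, and we may choose it freely. With $\varrho=-y_2/y_1$,

$$
h=\lambda_1Q_1(y_1+c_*y_2)=\lambda_1Q_1y_1(1-c_*\varrho).
\tag{13}
$$

In either phase, let $s$ be the time since its start, and set $\xi=\Omega_2s$, $\nu=\Omega_1/\Omega_2$, and $\iota=\gamma/\Omega_2$. Then

$$
\varrho=-\frac{\sin\xi+\iota(1-\cos\xi)}{\nu^{-1}\sin\nu\xi+\iota\nu^{-2}(1-\cos\nu\xi)} .
\tag{14}
$$

By (11), $\varrho$ is symmetric about the midpoint of each phase. On the first half, $\nu\xi\le\pi/2+o(1)$ as $k\to\infty$. Since $\iota/\nu\to0$, the denominator is at least $\xi/2$, and $|\varrho|\le3/\xi$. On bounded sets of $\xi$, $\varrho$ converges uniformly to $-\sin\xi/\xi$. This limit has a unique global maximum, located in $(4,5)$, with value in $(0,1/4)$. So for large $k$, the maximum of $\varrho$ over each phase lies in $(0,1)$, and in the first half it is attained only for $\xi\in[4,5]$.

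For such $\xi$, (14) is a smooth function of $(\xi,\nu^2,\iota)$ near $\nu=\iota=0$. Its derivative in $\iota$ at $\nu=\iota=0$ is

$$
-\frac{1-\cos\xi}{\xi}+\frac{\sin\xi}2<0 .
$$

From the first phase to the second, $\iota$ decreases by at least $c\lambda_2^{-1/2}$, while $\nu^2$ changes by $O(\lambda_2^{-1})$. The maximum over the second phase is therefore strictly larger. Let $c_*>1$ be its reciprocal. Then (13) gives the stated signs of $h$ and at least one zero in $(T_1,T)$. There are finitely many by analyticity.

*Step 3: the tangencies.* Let $H=y_1+c_*y_2$. At $s_l$ we have $y_1=-c_*y_2$ and $\dot y_1=-c_*\dot y_2$. The last identity in (11) gives

$$
(\Omega_2^2-\Omega_1^2)y_1^2=c_*^2-1+2\overline K(1+c_*)y_1 .
$$

The middle identity then gives $y_1\ddot H=c_*^2-1+\overline K(1+c_*)y_1>0$. This completes item 3.

By (11), $y_1$ is positive and strictly concave in the second phase, so $\ell$ is strictly decreasing. Finally, $s_1-T_1\le5/\Omega_2$, so $\ell(s_1)=(1+o(1))/(s_1-T_1)\to\infty$ as $k\to\infty$. ∎

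Fix these data. By items 2 and 3, $z^\circ$ solves (1). At $0$, $T_1$, and $T$ we have $m\ne0$. By item 3 and (6), near each $z^\circ(s_l)$,

$$
c\le\dot m\le C\quad\text{for every }\kappa\in[\underline K,\overline K].
\tag{15}
$$

Hence every solution from $z^\circ(s_l)$ immediately enters $h>0$. It follows that $z^\circ$ is the unique solution from $(x^0,0)$, and that $z^\circ(t+T)=-\theta z^\circ(t)$ for all $t\ge0$.

### B. Repeated square-root amplification

Write $\zeta_i=(x_i,v_i)$. For each phase of $z^\circ$, let $\hat\zeta_i$ be the solution on $\mathbb R$ of that phase's linear equation that agrees with $\zeta_i^\circ$ during the phase. We have $\det(\hat\zeta_i,\dot{\hat\zeta}_i)=-Q_i\ne0$. So a state near $z^\circ(t)$ has unique small coordinates $a_i,b_i$ with

$$
\zeta_i=e^{a_i}\hat\zeta_i(t+b_i),\qquad i=1,2 .
$$

These coordinates are constant while the damping is that of the phase. We call

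$$
\chi=(\alpha,\beta)=(a_2-a_1,\ b_2-b_1)
$$

the *offset*.

The changes of phase are transversal crossings, so they act smoothly on these coordinates. If a crossing is delayed by $t'$, continuity of the state gives, to first order,

$$
a_i\zeta_i^\circ+(b_i+t')\dot\zeta_i^-=a_i^+\zeta_i^\circ+(b_i^++t')\dot\zeta_i^+ ,
$$

where $\dot\zeta_i^\pm$ are the one-sided derivatives of $\zeta_i^\circ$. At a crossing with $v=0$, these derivatives agree. At a crossing with $x=0$, we have $\dot\zeta_i^-=\dot\zeta_i^++\Delta\zeta_i^\circ$. Up to errors quadratic in the coordinates, the offset therefore changes by

$$
(\alpha,\beta)\mapsto(\alpha,\beta)\ \text{ at }v=0,\qquad
(\alpha,\beta)\mapsto(\alpha+\Delta\beta,\beta)\ \text{ at }x=0 .
\tag{16}
$$

Fix $s_0\in(T_1,s_1)$ with $y_2(s_0)<0$. Using the second phase, define

$$
\Phi(\chi)=\big(\hat\zeta_1(s_0),\,e^\alpha\hat\zeta_2(s_0+\beta)\big),\qquad
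P_l(\chi)=2\alpha+(\ell(s_l)-\overline K)\beta .
$$

Put $\chi_*=((\overline K-\ell(s_1))/2,\,1)$, so that

$$
P_l(\chi_*)=\ell(s_l)-\ell(s_1).
\tag{17}
$$

The form $P_1$ is positive at each of the vectors $(1,0)$, $(\Delta,1)$, and $\chi_*+(\Delta,0)$. Fix $C_0$ so large that all three lie in the open cone

$$
\mathcal W=\{\chi:\ |\chi|<C_0P_1(\chi)\}.
$$

**Lemma 7.** *Let $\chi\in\mathcal W$, and let $\epsilon=P_1(\chi)$ be sufficiently small. Within time $2T$, the solution from $\Phi(\chi)$ reaches a point $-\theta e^{O(\sqrt\epsilon)}\Phi(\chi^+)$ with $\chi^+\in\mathcal W$ and $P_1(\chi^+)\asymp\sqrt\epsilon$.*

*Proof.* Start the solution at time $s_0$. With damping $\overline K$ and offset $(\alpha,\beta)$, the function $h$ equals

$$
y_1(t)+c_*e^{2\alpha-\overline K\beta}y_2(t+\beta),
$$

up to a positive factor and a time shift. Here $y_1,y_2$ are evaluated along $z^\circ$. At zero offset, each $s_l$ is a nondegenerate minimum. Since $c_*y_2=-y_1$ and $c_*\dot y_2=-\dot y_1$ there, the nearby minimum has value

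$$
-y_1(s_l)P_l(\chi)+O(|\chi|^2).
\tag{18}
$$

Thus $h$ first vanishes at time $s_1+O(\sqrt\epsilon)$, with $-m\asymp\sqrt\epsilon$. By (6) and (15), $h$ stays negative for a time of order $\sqrt\epsilon$. It then crosses back with $m>0$ and remains positive throughout the neighborhood where (15) holds.

During this excursion, $\dot v_i$ contains the additional term $\Delta v_i$. We keep using the coordinates of the second phase. The identity

$$
(0,v_i)=\frac{v_i^2}{Q_i}(x_i,v_i)-y_i\,(v_i,-\overline Kv_i-\lambda_ix_i)
$$

gives $\dot a_i=\Delta v_i^2/Q_i$ and $\dot b_i=-\Delta y_i$, evaluated at the current state. That state is within $O(\sqrt\epsilon)$ of $z^\circ(s_1)$, where $\dot y_i=\ell(s_1)y_i$ for both $i$. By (10),

$$
\dot\chi=\Delta\big(y_1(s_1)-y_2(s_1)\big)\chi_*+O(\sqrt\epsilon).
$$

Since $y_1(s_1)>0>y_2(s_1)$, the offset after the excursion is

$$
\chi'=\beta'\chi_*+O(\epsilon),\qquad \beta'\asymp\sqrt\epsilon ,
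$$

and all four coordinates $a_i,b_i$ are $O(\sqrt\epsilon)$.

For $l>1$, (17) and item 4 of Lemma 6 give $P_l(\chi')\le-c\sqrt\epsilon$. By (18), the solution misses all the remaining tangencies of this phase. Before it returns to the section, its only further zeros of $h$ are the crossings near $T$ and $T+T_1$. By (16),

$$
\chi^+=\beta'\big(\chi_*+(\Delta,0)\big)+O(\epsilon),\qquad P_1(\chi^+)=2\Delta\beta'+O(\epsilon).
$$

Hence $\chi^+\in\mathcal W$ for small $\epsilon$. At time $T+s_0-b_1$, the state is $-\theta e^{a_1}\Phi(\chi^+)$. ∎

Define the exponent $a_*=\log_2(1/\theta)$ and the closed cone

$$
\Gamma=\{\rho z^\circ(t):\ \rho\in\mathbb R,\ t\in[0,T]\}\ \cup\ \{x_2v_2\ge0\}.
$$

**Corollary 1.** *Let $\chi\in\mathcal W$, and let $\epsilon=P_1(\chi)$ be sufficiently small. Within time $O(\log\log(1/\epsilon))$, the solution from $\Phi(\chi)$ reaches a point at distance at least $c(\log(1/\epsilon))^{-a_*}$ from $\Gamma$.*

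*Proof.* We first check that $\Phi(\chi)\notin\Gamma$ for all small $\chi\ne0$. Such a point has $x_2v_2<0$ by the choice of $s_0$. On $[0,T]$, the vector $\zeta_1^\circ$ turns strictly monotonically through the angle $\pi$. So $\Phi(\chi)=\rho z^\circ(t)$ forces $t=s_0$, then $\rho=1$, and then $\chi=0$.

Iterating Lemma 7 gives offsets $\chi_j\in\mathcal W$. The numbers $\epsilon_j=P_1(\chi_j)$ satisfy

$$
c_1\sqrt{\epsilon_j}\le\epsilon_{j+1}\le C_1\sqrt{\epsilon_j}
$$

as long as $\epsilon_j\le\bar\epsilon$, where $\bar\epsilon\le c_1^2/4$ is a small fixed number. In this range, $\epsilon_{j+1}\ge2\epsilon_j$ and $\epsilon_j/c_1^2\ge(\epsilon/c_1^2)^{2^{-j}}$. The first index $J$ with $\epsilon_J>\bar\epsilon$ therefore satisfies $2^J\le C\log(1/\epsilon)$.

Also $\sum_{j<J}\sqrt{\epsilon_j}\le C$, so the state after $J$ returns is $\rho\Phi(\chi_J)$ with $|\rho|\asymp\theta^J$. The offset $\chi_J$ lies in the compact set

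$$
\{\chi\in\overline{\mathcal W}:\ \bar\epsilon\le P_1(\chi)\le C_1\sqrt{\bar\epsilon}\}.
$$

For small $\bar\epsilon$, the image of this set under $\Phi$ has positive distance from $\Gamma$. Since $\Gamma$ is a symmetric cone, the distance of the state from $\Gamma$ is at least $c\theta^J=c2^{-a_*J}$. ∎

### C. Application to the switched system

**Proof of Theorem 2.** Choose $T$ in Lemma 6 so small that $a_*<a$. In mode 2, take the minimizer $x^0$ and $\lambda_0=3\underline K^2/16$. Its solution from $z_1^*=0$ is

$$
x(t)=\Big(1-\tfrac32e^{-\underline Kt/4}+\tfrac12e^{-3\underline Kt/4}\Big)x^0 .
$$

Along it, $h<0$ for $t>0$ and $x_2v_2\ge0$. By Lemma 1 and the uniqueness of $z^\circ$, we have $Z\subset\Gamma$.

Apply Lemma 2 at time $s_0$ to the state $\Phi(c\delta,0)$, with $c$ small. Corollary 1 gives $r(\delta)\ge c(\log(1/\delta))^{-a_*}$. Since $a_*<a$, this proves the first bound.

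For the second bound, start at $(z_1^*,2,0)\in S$, use unperturbed flows, and switch every $1/\delta$ time units. Put $\varsigma=e^{-\underline K/(4\delta)}$. Suppose that an interval in mode 2 begins with $|z|\le\rho$. Below, $o(\varsigma)$ denotes a term whose ratio to $\varsigma$ tends to zero as $\rho,\delta\to0$.

Near the origin, mode 2 has $m\le-c$. After time $O(\rho)$, we therefore have $h<0$ and still $|z|=O(\rho)$. The linear continuation with damping $\underline K$ is

$$
x-x^0=\big(-\tfrac32x^0+O(\rho)\big)e^{-\underline Kt/4}+\big(\tfrac12x^0+O(\rho)\big)e^{-3\underline Kt/4},
$$

with constant coefficients. Along it, $e^{\underline Kt/2}h$ is a quadratic polynomial in $\xi=e^{-\underline Kt/2}$. Its coefficients are within $O(\rho)$ of those of a fixed positive multiple of $-(1-\xi)(3-\xi)$. It is thus increasing in $\xi\in[0,1]$, so $h$ remains negative as $t$ increases. The interval ends at

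$$
x=x^0-\tfrac32\varsigma x^0+o(\varsigma),\qquad v=\tfrac38\underline K\varsigma x^0+o(\varsigma).
$$

In mode 1, the initial stretch with $h\ge0$ lasts $O(\varsigma)$, and $v=O(\varsigma)$ during it. Its effect, relative to the flow with damping $\underline K$, is $O(\varsigma^2)$. In the first phase we therefore have

$$
a_i=-\tfrac32\varsigma+o(\varsigma),\qquad b_i=-\frac{3\underline K\varsigma}{8\lambda_i}+o(\varsigma).
$$

By (16), the solution reaches a point $e^{O(\varsigma)}\Phi(\chi)$ with

$$
\chi=\frac{3\underline K}{8}\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)\varsigma\,(\Delta,1)+o(\varsigma).
$$

Fix $\rho$ small. For all small $\delta$, we then have $\chi\in\mathcal W$ and $P_1(\chi)\asymp\varsigma$. By Corollary 1, the distance to $Z$ reaches $c\delta^{a_*}$ within time $O(\log(1/\delta))$, hence before the next switch.

By uniform attractivity, the interval in mode 1 ends with $|z|\le\rho$ when $\delta$ is small. The argument therefore repeats in every period of the switching signal. We conclude that $r_0(\delta)\ge c\delta^{a_*}\ge\delta^a$ for small $\delta$. ∎

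## VIII. CONCLUSIONS

We examined how fast the practical stability radius of HiHBM vanishes under dwell-time switching between two smooth, strongly convex objectives. With one damping level, it is at most linear in $\delta$. With any two distinct levels and a complete graph on at least three nodes, it can vanish arbitrarily slowly, so the theorem of [1] cannot be given a general rate. Quadratic objectives already exclude every Hölder rate. Without perturbations, they also exclude exponential accuracy in the dwell time.

We have not proved a matching upper bound for quadratics. It remains open whether every quadratic instance satisfies $r(\delta)\le C(\log(1/\delta))^{-a}$ for some $a>0$ depending on the instance. It is also open whether $r_0$ can vanish arbitrarily slowly for smooth, strongly convex objectives.

## REFERENCES

[1] M. Baradaran, J. H. Le, and A. R. Teel, "Analyzing the effect of persistent asset switches on a class of hybrid-inspired optimization algorithms," arXiv:2104.10307, 2021.

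[2] M. Baradaran and A. R. Teel, "Omega-limit sets and robust stability for switched systems with distinct equilibria," in *Proc. IFAC World Congress*, 2020.

[3] J. H. Le and A. R. Teel, "Hybrid heavy-ball systems: Reset methods for optimization with uncertainty," arXiv:2009.13770, 2020.

[4] S. Veer and I. Poulakakis, "Ultimate boundedness for switched systems with multiple equilibria under disturbances," arXiv:1809.02750, 2018.

[5] O. Makarenkov and A. Phung, "Dwell time for switched systems with multiple equilibria on a finite time-interval," arXiv:1703.06205, 2017.

[6] M. Della Rossa, L. N. Egidio, and R. M. Jungers, "Stability of switched affine systems: Arbitrary and dwell-time switching," arXiv:2203.06968, 2022.

[7] M. Abdelgalil, V. Shenoy, G. Cavraro, E. Dall'Anese, and J. I. Poveda, "Omega-limit sets and input-to-state stability in power grids with switching equilibria," arXiv:2507.00240, 2025.

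[8] M. Schatzman, "A class of nonlinear differential equations of second order in time," *Nonlinear Analysis*, vol. 2, pp. 355–373, 1978.

[9] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, vol. 154, pp. 199–274, 2000.

[10] A. B. Nordmark, "Non-periodic motion caused by grazing incidence in an impact oscillator," *J. Sound Vib.*, vol. 145, pp. 279–297, 1991.

[11] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
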